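# The Capacity of Matcher Neural Networks at Slowly Vanishing Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many patterns of length $n$ a Matcher Neural Network can store, under the best choice of patterns, when up to $d\approx\delta n$ randomly chosen 1's are omitted from the input. The average error probability $\epsilon$ is assumed to tend to 0 with $\log(1/\epsilon)=o(\sqrt n)$. It is shown that the capacity is

$$(2+o(1))\,\frac{1-\delta}{1+3\delta}\;\epsilon\;2^{n+d}\Big/\binom{n+d}{d}$$

for every $0<\delta<1$ that is not of the form $1/(2q-1)$ with $q$ a prime power. For the same $\delta$, the best of all recall rules gains an asymptotic factor of $(1+3\delta)/(1+\delta)$. For the remaining $\delta$, both capacities are determined up to a constant factor.

## 1 Introduction

An omission error changes a 1 of a binary pattern into a 0. The Matcher Neural Network (MNN) of Revesz [10] is an associative memory for inputs that suffer only such errors. Lu and Revesz [6] analyzed it for uniformly random patterns and $d=\delta n$ omissions. Their main theorem says that recall succeeds when the number of patterns grows at an exponential rate below a function $I_r(\delta)$. They also state a converse at the same rate. Section 5 shows that this converse needs correction.

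The present paper finds an asymptotically best distribution of patterns and proves a converse that holds for every choice of patterns. Let

$$S=2^{n+d}\Big/\binom{n+d}{d}.$$

Suppose that the omissions are random, that $\epsilon\to0$ with $\log(1/\epsilon)=o(\sqrt n)$, and that $\delta\ne1/(2q-1)$ for all prime powers $q$. Then the capacity of the MNN and the capacity under the best recall rule are

$$M_{\rm mnn}=(2+o(1))\frac{1-\delta}{1+3\delta}\,\epsilon S,\qquad M_{\rm opt}=(2+o(1))\frac{1-\delta}{1+\delta}\,\epsilon S. \tag{1}$$

For the excluded values of $\delta$, both are $\Theta(\epsilon S)$. The exponential rate of $S$ is strictly greater than $I_r(\delta)$ for all $0<\delta<1/2$.

The exponential rate itself is not new. It is a maximal mutual information, as in Shannon's theorem [11]. Polyanskii and Zhang [8] give the corresponding list-decoding capacity. The lower bounds in (1) follow from the random coding union bound (see [9]), while sphere packing gives only $M_{\rm opt}\le(S+1)/(1-\epsilon)$. These standard methods leave a gap of order $1/\epsilon$. The main contribution here is a converse that closes this gap, including the leading constant for the values of $\delta$ in (1).

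Several refined analyses are known for related channels. Moulin [7] determined the optimal code size at fixed $\epsilon$ within a constant factor for a class of memoryless channels that includes the Z-channel. Taricco [13] narrowed the corresponding gap for the Gaussian channel to about 0.577 nats. Honda [5] found exact asymptotics for the error probability of random codes. Altuğ and Wagner [1] studied the order of the optimal error probability on symmetric channels above the critical rate. Barg and McGregor [2] showed that the union bound has the right exponent for some binary symmetric channels at some rates below the critical rate. To our knowledge, neither (1) nor the upper bound $O(\epsilon S)$ was known.

Our proof borrows three ingredients. Looking at the patterns near a random vector goes back to Elias and Bassalygo [3]. Treating a Z-channel code one slice of weights at a time appears in [8]. The leading constant rests on the Growth Rate Theorem for matroids of Geelen, Kung and Whittle [4], which is where prime powers enter.

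Section 2 gives the definitions. Section 3 states the capacity theorems. Section 4 presents the lemmas behind the converse. Section 5 makes the comparison with uniform patterns and Hamming Neural Networks. Section 6 mentions open problems. The longer proofs are in the Appendix.

## 2 Basic Definitions

We identify a vector $X\in\{0,1\}^n$ with the set of positions of its 1's. Its *weight* $v(X)$ is the size of that set. A pattern $A$ *matches* an input $X$ if $X\subseteq A$.

A network stores a list $X_1,\dots,X_M$. Entries are distinguished by their indices, so returning a different copy of the right vector counts as an error. The output is denoted by $Y$.

**Definition 2.1** A *recall rule* assigns to each input, possibly at random, at most one entry of the list.

- The *MNN* chooses uniformly among the matching patterns of least weight.
- The *bounded matcher* with parameter $d$ chooses uniformly among the matching patterns of weight at most $v(X)+d$, where $X$ is the input. □

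**Example 2.1** Let $X_1=(1,1,0,0,0)$, $X_2=(1,0,1,1,0)$ and $X_3=(1,1,1,0,1)$. All three match the input $(1,0,0,0,0)$. The MNN returns $X_1$. The bounded matcher with $d=2$ returns $X_1$ or $X_2$ with equal probability. □

**Definition 2.2** For a stored pattern $A$, let $P_e(A)$ be the probability that $A$ is not returned when $\min(e,v(A))$ of its 1's, chosen uniformly, are omitted. Let $\bar P_e$ be the average of $P_e(A)$ over the list. □

For the MNN, additional matches can only hurt. Hence $P_e(A)$ does not decrease when $e$ grows or when patterns are added to the list.

**Definition 2.3** The *capacity* $M_{\rm mnn}=M_{\rm mnn}(n,d,\epsilon)$ is the largest $M$ for which some list of $M$ patterns satisfies $E\bar P_e\le\epsilon$ for all $0\le e\le d$ under MNN recall. The list may be fixed, or random with any joint distribution. The capacity $M_{\rm opt}$ is defined in the same way, but any recall rule is allowed, and the rule may depend on the list. □

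For independent, identically distributed patterns, $E\bar P_e$ is the probability $P(Y\ne X_1)$ considered in [6].

Throughout, $0<\delta<1$ is fixed, $n\to\infty$, and $d/n\to\delta$. We write

$$\rho=\frac{2\delta}{1+\delta}.$$

**Definition 2.4** The rate $\delta$ is *regular* if $1/\rho$ is not a prime power, that is, if $\delta\neq 1/(2q-1)$ for every prime power $q$. A positive sequence $\epsilon=\epsilon_n$ is *slowly vanishing* if $\epsilon\to0$ and $\log(1/\epsilon)=o(\sqrt n)$. □

For example, $1/\log n$, $n^{-10}$ and $2^{-n^{0.49}}$ are all slowly vanishing.

For $d\le k\le n$ let

$$S_k=\binom{n}{k-d}\Big/\binom kd=\binom{n+d}{k}\Big/\binom{n+d}{d}.$$

Thus $S_k/S$ is the probability of $k$ heads in $n+d$ fair coin tosses. Let $W$ be the set of integers within $n^{4/5}$ of $(n+d)/2$. Hoeffding's inequality gives, for large $n$,

$$\sum_{k\in W}S_k=(1-o(1))S,\qquad \sum_{k\notin W}S_k\le 2e^{-n^{3/5}}S. \tag{2}$$

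Uniformly for $k$ within a bounded distance of $W$, we have $S_{k+1}/S_k\to1$ and $S_k=S\,2^{-o(n)}$.

Finally, let $h_2$ be the binary entropy function and let $I_h=1-h_2$. By Stirling's formula,

$$S=(1+o(1))\sqrt{\frac{2\pi\delta n}{1+\delta}}\;2^{nC(d/n)},\qquad\text{where}\quad C(\delta)=(1+\delta)\,I_h\!\left(\frac{\delta}{1+\delta}\right)>0 .$$

## 3 A Sharp Capacity Analysis of Matcher Neural Networks

Choose the stored patterns independently as follows. First pick a weight $k\in W$ with probability proportional to $S_k$. Then pick a uniformly random vector of that weight.

**Lemma 3.1** Let $M$ patterns be chosen in this way. Fix any possible value of $X_1$ and any input obtained from it by at most $d$ omissions. Uniformly in $M$ and in these choices,

$$P(Y\neq X_1)\le(1+o(1))\,\frac{1+\rho}{2(1-\rho)}\,\frac MS\quad\text{for the MNN,}$$

$$P(Y\neq X_1)\le(1+o(1))\,\frac{1}{2(1-\rho)}\,\frac MS\quad\text{for the bounded matcher.}$$

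**Proof.** Let the input have weight $t$, and let $k\in W$ satisfy $t\le k\le t+d$. By (2), another stored pattern has weight $k$ and matches the input with probability

$$p_k=(1+o(1))\,\frac{S_k}{S}\cdot\binom kt\Big/\binom nt .$$

The last quotient equals $1/S_k$ when $t=k-d$. Raising $t$ by one multiplies it by $(k-t)/(n-t)$. This factor is at most $\rho'=\max_{k\in W}d/(n-k+d)$, and $\rho'\to\rho$. Hence

$$p_k\le(1+o(1))\,(\rho')^{t+d-k}/S.$$

A uniform choice among $X_1$ and $j$ other patterns fails with probability $j/(j+1)\le j/2$. The error of the bounded matcher is therefore at most $\frac M2\sum_kp_k$, which gives the second bound.

For the MNN, count each lighter match fully and each match of weight $v(X_1)$ with a factor $1/2$. Since $v(X_1)\le t+d$, the error is at most

$$(1+o(1))\frac MS\Big(\frac12+\sum_{i\ge1}(\rho')^i\Big).$$

This gives the first bound. □

**Theorem 3.1** For every $0<\delta<1$ and every slowly vanishing $\epsilon$,

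$$M_{\rm mnn}\ge(2-o(1))\frac{1-\delta}{1+3\delta}\,\epsilon S,\qquad M_{\rm opt}\ge(2-o(1))\frac{1-\delta}{1+\delta}\,\epsilon S .$$

**Proof.** Apply Lemma 3.1, noting that $\epsilon S\to\infty$, that $\frac{1-\rho}{1+\rho}=\frac{1-\delta}{1+3\delta}$, and that $1-\rho=\frac{1-\delta}{1+\delta}$. □

**Theorem 3.2** Let $0<\delta<1$ and let $\epsilon$ be slowly vanishing. If $\delta$ is regular, then

$$M_{\rm mnn}\le(2+o(1))\frac{1-\delta}{1+3\delta}\,\epsilon S,\qquad M_{\rm opt}\le(2+o(1))\frac{1-\delta}{1+\delta}\,\epsilon S .$$

Whether or not $\delta$ is regular,

$$M_{\rm mnn}\le M_{\rm opt}\le(4+o(1))\frac{1+\delta}{\delta}\,\epsilon S .$$

**Proof.** See Appendix. □

The two theorems give (1). Thus, for regular $\delta$ and slowly vanishing $\epsilon$, no design of the patterns improves on the random choice above by even a fixed percentage. Under the same assumptions the bounded matcher is asymptotically optimal among all recall rules, and the MNN loses only the factor $1+\rho<2$.

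## 4 Unavoidable Collisions

The converse must show that many inputs are matched by two stored patterns. Counting pairs of patterns is not enough, because a list could reduce its errors by concentrating the pairs on inputs that have three or more matches. The first lemma is used to rule this out.

For $\theta>0$ and an integer $L\geq 1$, consider families of at most $\theta\rho^{-L}$ pairwise independent events, each of probability $\rho$. Let $\tau_L(\theta)$ be the supremum, over these families, of

$$\sum_{x,y,z}P(x\cap y\cap z)^L,$$

where the sum is over ordered triples of distinct members.

**Lemma 4.1** If $1/\rho$ is not a prime power, then $\limsup_{L\to\infty}\tau_L(\theta)\le\theta^3$.

**Proof.** See Appendix. □

**Remark:** Fully independent events attain $\theta^3$ in the limit. The lemma fails whenever $1/\rho$ is a prime power $q$. To see this, take the hyperplanes through the origin of $GF(q)^{L-1}$ and $\theta=1/(q(q-1))$. The intersection of any two lies in $q-1$ others, so the sum is at least $(q-1)\theta^2-o(1)$.

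We next consider lists whose patterns have nearly equal weights.

**Definition 4.1** Fix an integer $b\ge1$. A sequence of lists $F$, one for each of infinitely many $n$, is *narrow* if all weights lie in $\{k-b+1,\dots,k\}$, where $k/n\to(1+\delta)/2$, and the *load* $\ell=|F|/S_k$ is slowly vanishing. A pattern of weight $k-i$ has *type* $i$. □

For a narrow list put $t=k-d$. Order the $n$ positions uniformly at random, and let $Z_s$ consist of the first $s$ of them. Let $F_s$ be the sublist of patterns that match $Z_s$, and write

$$N_s=|F_s|,\qquad\lambda_s=EN_s,\qquad\lambda=\lambda_t .$$

Both $d/k$ and $d/(n-t)$ tend to $\rho$. Hence, for $A$ of type $i$ and $0\le h<b$,

$$P(A\in F_{t-h})=\binom{k-i}{t-h}\Big/\binom{n}{t-h}=(1+o(1))\frac{\rho^{\,i-h}}{S_k}. \tag{3}$$

In particular $\lambda=\Theta(\ell)$. For two entries $A,B$ of $F$ define

$$\pi(A,B)=\min_{0\le h<b}\rho^{2h}\,P(F_{t-h}=\{A,B\}).$$

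We write $E[N;\mathcal E]$ for the expectation of $N$ times the indicator of an event $\mathcal E$.

**Lemma 4.2** Let $F$ be narrow, and suppose that $E[N_t;N_t\ge2]\le K\lambda^2$ for a constant $K$. Then $K\ge\rho/4$. If $\delta$ is regular, then every sequence of sublists $G\subseteq F$ also satisfies

$$\sum_{\{A,B\}\subseteq G}\pi(A,B)\ \ge\ \tfrac12\big(E|G\cap F_t|\big)^2-o(\lambda^2).$$

**Proof.** See Appendix. □

The last lemma turns these collisions into errors. It covers three cases, each with an error measure $\mathcal P(A)$ and a constant $c_b$.

| Case | Assumptions | $\mathcal P(A)$ | $c_b$ |
|---|---|---|---|
| (a) | MNN, regular $\delta$ | $P_d(A)$ | $2+2(b-1)\frac{1-\rho}{1+\rho}$ |
| (b) | any rule, regular $\delta$ | $(1-\rho)\sum_{i=0}^{b-1}\rho^iP_{d-i}(A)$ | $\frac{2}{1-\rho}+2(b-1)(1-\rho)$ |
| (c) | any rule, any $\delta$, $b=1$ | $P_d(A)$ | $8/\rho$ |

**Lemma 4.3** In each case, the average of $\mathcal P(A)$ over a narrow list of load $\ell$ is at least $(1-o(1))\,\ell/c_b$.

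**Proof.** See Appendix. □

## 5 Comparison with Uniform Patterns and Hamming Neural Networks

In this section $0<\delta<1/2$. Put

$$J(x)=1-(1-x+\delta)\,h_2\!\left(\frac{\delta}{1-x+\delta}\right),\qquad \beta_0=\frac{3+\delta-\sqrt{\delta^2+6\delta+1}}{4}.$$

The rate of Lu and Revesz is $I_r(\delta)=I_h(\beta)+J(\beta)$, where $\beta=\max(\delta,\beta_0)$.

Let $I_u(\delta)=J(1/2)$. This is the mutual information of a Z-channel with uniform input and omission probability $2\delta$. The next theorem is an instance of the classical random coding argument and is included for comparison.

**Theorem 5.1** Let an MNN store $M_n$ independent uniform patterns, and let the input be $X_1$ with $\min(d,v(X_1))$ random omissions. Then $P(Y\ne X_1)$ tends to 0 if $\limsup\frac1n\log_2M_n<I_u(\delta)$, and tends to 1 if $\liminf\frac1n\log_2M_n>I_u(\delta)$. Moreover,

$$I_r(\delta)<I_u(\delta)<C(\delta).$$

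**Proof.** With probability $1-o(1)$ we have $|v(X_1)-n/2|\le n^{2/3}$. Condition on such an $X_1$ and on the input. Each other pattern, independently, is a match no heavier than $X_1$ with probability

$$2^{-n}\sum_{i=0}^d\binom{n-v(X_1)+d}{i}=2^{-nJ(1/2)+o(n)}.$$

The probability of a strictly lighter match has the same exponent. The first limit follows from the union bound and the second from independence.

The derivative of $I_h+J$ is $\log_2\frac{x(1-x+\delta)}{(1-x)^2}$, which is increasing and vanishes at $\beta_0$. Since $\beta_0\le\beta<1/2$, we get $I_r(\delta)<J(1/2)$. Expanding the entropies gives $C(\delta)-I_u(\delta)=(1+\delta)I_h\big(\frac1{2+2\delta}\big)>0$. □

Consequently Theorem 3.2 of [6], which asserts failure above $I_r$, does not hold at rates between $I_r$ and $I_u$. Its proof treats the competing patterns as causing errors independently, but these events are independent only after conditioning on the input.

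The table lists the rates for three regular values of $\delta$. The column $I_h$ is the rate obtained in [6] for the Hamming Neural Network (HNN), which returns a pattern nearest to the input in Hamming distance.

| $\delta$ | $I_h$ | $I_r$ | $I_u$ | $C$ |
|---|---|---|---|---|
| 0.10 | 0.531 | 0.604 | 0.610 | 0.617 |
| 0.25 | 0.189 | 0.286 | 0.311 | 0.348 |
| 0.40 | 0.029 | 0.058 | 0.108 | 0.192 |

For $n=1000$, $d=400$ and $\epsilon=10^{-3}$, the leading term of $M_{\rm mnn}$ in (1) is about $2^{186}$, whereas $2^{nI_r(\delta)}$ is about $2^{58}$.

**Remark:** If all patterns have one weight $k$, then the HNN and the MNN agree on inputs that suffer only omissions. The argument of Lemma 3.1 then bounds the error of random patterns by $M/(2S_k)$. With $k=\lfloor(n+d)/2\rfloor$, the HNN therefore stores on the order of $\epsilon S/\sqrt n$ patterns. So for slowly vanishing $\epsilon$ it also reaches the rate $C(\delta)$ once the patterns may be chosen. The exponential advantage of the MNN found in [6] depends on the pattern distribution.

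## 6 Conclusion

For random omissions and slowly vanishing error probability, this paper determined the capacity up to a factor $1+o(1)$ at regular $\delta$, and up to a constant factor at every $0<\delta<1$.

It remains open whether (1) holds when $\delta=1/(2q-1)$ for a prime power $q$. Projective geometries show that Lemma 4.1 fails there, but we know no list of patterns that exploits this. The leading constant for fixed $\epsilon$, and the range where $\log(1/\epsilon)$ is of order $\sqrt n$ or larger, are also not settled here.

## A Appendix

We use the following consequence of the Growth Rate Theorem.

**Theorem A.1** (Geelen, Kung and Whittle [4]) Let $\mathcal M$ be a class of matroids closed under minors and isomorphism. Suppose that $\mathcal M$ omits some simple matroid of rank 2 and, for each prime power $q$, omits some $GF(q)$-representable matroid. Then there is a constant $c$ such that every simple matroid of rank $R$ in $\mathcal M$ has at most $cR^2$ elements. □

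### Proof of Lemma 4.1

For each $L$ take a family of $m\le\theta\rho^{-L}$ pairwise independent events of probability $\rho$. In this proof, asymptotic notation refers to $L\to\infty$.

*Step 1: three kinds of members.* Let $U$ be an event with $P(U)\ge p_0$, where $p_0>0$ is a constant. The variables $(1_x-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal, so Bessel's inequality gives

$$\sum_x\big(P(x|U)-\rho\big)^2\le1/p_0 .$$

Call a member $x$

- *free* over $U$ if $|P(x|U)-\rho|\le L^{-2}$,
- *forced* over $U$ if $P(x|U)\ge1-L^{-1/2}$,
- *stray* over $U$ otherwise.

Only $O(L^4)$ members are not free, and only $O(1)$ have $P(x|U)>(1+\rho)/2$. Hence, uniformly in $U$,

$$\sum_{\rm free}P(x|U)^L\le\theta+o(1),\qquad\sum_{\rm forced}P(x|U)^L=O(1),\qquad\sum_{\rm stray}P(x|U)^L=o(1). \tag{4}$$

Indeed, the first sum is at most $m(\rho+L^{-2})^L$, and the last is $O\big(L^4(\frac{1+\rho}2)^L+e^{-\sqrt L}\big)$.

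Apply (4) with $U=x\cap y$. The triples in which $z$ is free or stray over $x\cap y$ contribute at most $m^2\rho^{2L}(\theta+o(1))\le\theta^3+o(1)$. It remains to show that the triples with $z$ forced contribute $o(1)$. Suppose instead that they contribute at least $2\eta>0$ for infinitely many $L$, and restrict to those $L$.

*Step 2: lines.* There are $O(m^2)$ triples with $z$ forced. For a large enough constant $K$, those with $P(z|x\cap y)<1-K/L$ contribute $O(e^{-K})<\eta$.

Call three distinct members a *line* if their intersection has probability at least $\rho^2(1-K/L)$. Each triple contributes at most $\rho^{2L}$, so there are at least $\eta\rho^{-2L}$ ordered lines. Each pair lies on $O(1)$ lines by Step 1. It follows that $m=\Theta(\rho^{-L})$ and that there are $\Omega(m^2)$ lines.

By the Cauchy–Schwarz inequality, there are $\Omega(m^3)$ tuples $(x,y,z,x',y')$ such that $\{x,y,z\}$ and $\{x',y',z\}$ are lines. Any three of $x,y,x',y'$ determine such a tuple up to $O(1)$ choices, because two of them lie on a line with $z$.

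Therefore at least a constant fraction $\kappa>0$ of all $m^3$ triples $(x,y,x')$ extend to such a tuple. For each of them choose one extension and put $f(x,y,x')=y'$. Then

$$P\big((x\cap y\cap x')\setminus y'\big)\le P\big((x\cap y)\setminus z\big)+P\big((z\cap x')\setminus y'\big)\le 2K/L. \tag{5}$$

*Step 3: configurations of cubic size.* Fix $R\ge3$. From now on implied constants may depend on $R$, but $\kappa$ does not. Choose members $x_1,\dots,x_R$ independently and uniformly. Let $T$ consist of these members and of all defined values $f(x_i,x_j,x_l)$ with $i<j<l$. Thus $|T|\le R^3$.

The expected fraction of index triples at which $f$ is defined is at least $\kappa$. So with probability at least $\kappa/2$, it is defined at $\frac\kappa2\binom R3$ or more of them.

Two different index triples give the same value with probability $O(1/m)$. To see this, take an index $i$ that is in the first triple but not the second, and condition on all choices except $x_i$. The second value is then fixed, and only $O(1)$ choices of $x_i$ make the first value equal to it.

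By Step 1, with probability $1-O(L^4/m)$ each $x_i$ is free over $x_1\cap\dots\cap x_{i-1}$. In that case (5) shows that the intersection $\bigcap T$ has probability at least $\rho^R(1-O(1/L))$.

Each set $T$ arises from boundedly many sequences. Hence there are $\Omega(m^R)$ sets $T$ with

$$\frac\kappa2\binom R3\le|T|\le R^3,\qquad P\big(\textstyle\bigcap T\big)\ge\rho^R\big(1-O(1/L)\big). \tag{6}$$

The sum of $P(\bigcap T)^L$ over these sets is $\Omega(m^R\rho^{RL})=\Omega(1)$.

*Step 4: a matroid.* Call a set $T$ satisfying (6) *flawed* if some $x\in T$ is stray over $\bigcap B$ for some $B\subseteq T$. List a flawed set as $z_1,\dots,z_p$, starting with $B$ and then $x$. We have

$$P\big(\textstyle\bigcap T\big)^L=\prod_{i=1}^pP(z_i\mid z_1\cap\dots\cap z_{i-1})^L,$$

and every conditioning event has probability at least $\rho^R/2$.

For fixed $p$ and $|B|$, sum over $z_p$, then over $z_{p-1}$, and so on. By (4) each sum is $O(1)$, and the sum over the stray member is $o(1)$. The flawed sets thus contribute $o(1)$ in total. Hence for all large $L$ under consideration, some set $T$ satisfying (6) is not flawed.

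Pass to a subsequence on which $|T|$ is constant and the joint distribution of the events in $T$ converges. In the limit, every conditional probability $P(x\mid\bigcap B)$ equals $\rho$ or 1. So there is an integer-valued function $\mathrm{rk}$ with

$$P\big(\textstyle\bigcap B\big)=\rho^{\mathrm{rk}(B)}\qquad\text{for all }B\subseteq T. \tag{7}$$

We have $\mathrm{rk}(\emptyset)=0$, and adding an element $x$ to $B$ raises $\mathrm{rk}$ by 0 or 1. If it raises it by 0, then $x$ contains $\bigcap B$ almost surely, and the same holds for every superset of $B$. Therefore $\mathrm{rk}$ is the rank function of a matroid.

This matroid is simple, because the events are pairwise independent with probability $\rho$. By (6) it has rank at most $R$ and at least $\frac\kappa2\binom R3$ elements.

*Step 5: the contradiction.* Let $\mathcal M$ be the class of matroids whose elements can be assigned events satisfying (7). It is closed under deletion. It is also closed under contraction, which corresponds to conditioning on the contracted event. By inclusion and exclusion, every member of $\mathcal M$ satisfies

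$$\sum_B(-1)^{|B|}\rho^{\mathrm{rk}(B)}=P(\text{none of the events occurs})\ge0 .$$

For the simple rank-2 matroid on $p$ points, the sum is $(1-\rho)(1-(p-1)\rho)$. This is negative for large $p$.

The projective geometry of rank $j$ over $GF(q)$ has characteristic polynomial $\prod_{i=0}^{j-1}(X-q^i)$ [12, Section 3.10]. For this matroid the sum is therefore $\prod_{i=0}^{j-1}(1-q^i\rho)$. No factor vanishes, since $1/\rho$ is not a prime power. So the product is negative for the least $j$ with $q^{j-1}\rho>1$.

Theorem A.1 now applies to $\mathcal M$ and gives $\frac\kappa2\binom R3\le cR^2$ for every $R\geq 3$. This is false for large $R$. □

### Proof of Lemma 4.2

Put $r=d/(n-t)$, so that $r\to\rho$. Let $j$ be the least integer with $\lambda r^{-j}\ge2$, and put $s_0=t-j$. Since $\lambda$ is slowly vanishing, $j\to\infty$ and $j=o(\sqrt n)$. By passing to subsequences we may assume that

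$$\lambda r^{-j}\to\nu\in[2,2/\rho],\qquad E|G\cap F_t|/\lambda\to g\in[0,1].$$

Choose integers $w$ with $j=o(w)$ and $w=o(\sqrt n)$, and put $\xi=(jw)^{-1/2}$. Then $j\xi\to0$ and $w\xi\to\infty$.

For a set $U$ of positions let $\mu(U)=(|U|-t)/(n-t)$. Let $t-2w\le s\le s'\le t$, and condition on a value of $Z_s$ contained in $U$. Then $Z_{s'}\subseteq U$ with probability

$$\prod_{i=s}^{s'-1}\frac{(|U|-i)_+}{n-i}.$$

Each factor is $\mu(U)_++O(w/n)$, and $w^2/n\to0$. So, uniformly for $x$ bounded away from 0, this probability is

$$\ge(1-o(1))\,x^{s'-s}\ \text{ if }\mu(U)\ge x,\qquad\le(1+o(1))\,x^{s'-s}\ \text{ if }\mu(U)\le x. \tag{8}$$

Every pattern has $\mu(A)=r+O(1/n)$. Hence a member of $F_s$ stays in $F_{s'}$ with conditional probability $(1+o(1))r^{s'-s}$. In particular, for each fixed integer $i$,

$$\lambda_{s_0+i}\to\nu\rho^i,\qquad E|G\cap F_{s_0+i}|\to g\nu\rho^i .$$

In Steps 1 and 2, $s=s_0+i$ for an arbitrary fixed integer $i$.

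*Step 1: small overlaps are rare.* Call a pair of patterns *thin* if $\mu(A\cap B)<r^2(1-\xi)$. Let $T_s$ be the number of ordered thin pairs in $F_s$. By (8),

$$E[T_s\mid Z_{s-w}]\le(1+o(1))\,N_{s-w}^2\,r^{2w}(1-\xi)^w .$$

Jensen's inequality for the conditional expectation gives

$$E\sqrt{T_s}\le(1+o(1))\,\lambda_{s-w}\,r^we^{-w\xi/2}=(1+o(1))\,\lambda_se^{-w\xi/2}\to0. \tag{9}$$

*Step 2: consequences of the hypothesis.* Let $N_s^+$ count the members of $F_s$ that belong to a non-thin pair in $F_s$. By (8) and $j\xi\to0$, such a pair stays in $F_t$ with conditional probability at least $(1-o(1))(\lambda/\lambda_s)^2$. Hence

$$K\lambda^2\ge E[N_t;N_t\ge2]\ge(1-o(1))(\lambda/\lambda_s)^2\,EN_s^+ .$$

If $N_s\ge2$, then $T_s\ge(N_s-N_s^+)(N_s-1)\ge(N_s-N_s^+)^2/2$. Together with (9), this gives

$$E[N_s;N_s\ge2]\le K\lambda_s^2+o(1). \tag{10}$$

The left side is at least $\lambda_s-1$. Taking $s=s_0$ yields

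$$K\ge\frac{\nu-1}{\nu^2}\ge\frac1{2\nu}\ge\frac\rho4,$$

which is the first assertion.

Now fix $\zeta>0$, and let $p$ be the probability that $F_s$ contains a pair with $\mu(A\cap B)\ge r^2(1+\zeta)$. By (8),

$$K\lambda^2\ge(1-o(1))\,p\,(\lambda/\lambda_s)^2(1+\zeta)^{t-s}.$$

Since $t-s\to\infty$, we get $p\to0$. Combining this with (9), and taking an empty maximum to be 0,

$$\max_{\{A,B\}\subseteq F_s}|\mu(A\cap B)-\rho^2|\to0\quad\text{in probability.} \tag{11}$$

*Step 3: truncation.* Assume now that $\delta$ is regular, and fix $\eta>0$. Choose the following constants, in this order and independently of $n$:

1. an integer $i_1\ge0$ with $K\nu\rho^{i_1}<\eta$;
2. a number $H$ with $H\nu\rho^{i_1}>1/\eta$;
3. an integer $i_2\ge0$ such that $\alpha=\nu\rho^{i_2}$ satisfies $(2H)^3\alpha<\eta$;
4. an integer $L>i_2$ with $\rho^L<\eta\alpha$ and $\tau_L(2H\alpha)<\eta\alpha^2$.

The last choice is possible by Lemma 4.1. Put $u_1=s_0+i_1$, $u=s_0+i_2$ and $s=u-L$.

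Let $\mathcal E$ be the event $N_s\le H\lambda_s$. Markov's inequality gives $P(\mathcal E^c)\le1/H$. Using (10) at $u_1$,

$$\frac{E[N_s;\mathcal E^c]}{\lambda_s}=(1+o(1))\frac{E[N_{u_1};\mathcal E^c]}{\lambda_{u_1}}\le\frac{1/H+K\lambda_{u_1}^2}{\lambda_{u_1}}+o(1)\le2\eta+o(1).$$

Let $N'$ equal $|G\cap F_s|$ on $\mathcal E$ and 0 otherwise. Since $\rho^L\lambda_s\to\alpha$,

$$\alpha(g-2\eta)-o(1)\le\rho^L\,EN'\le\alpha+o(1). \tag{12}$$

*Step 4: isolated pairs.* Given $Z_s$, regard the members of $F_s$ as events in the uniform probability space on the positions outside $Z_s$. On $\mathcal E$ there are at most $2H\alpha\rho^{-L}$ of them for large $n$, and this bound does not depend on $n$. Their probabilities are $\rho+o(1)$. By (11), outside an event of probability $o(1)$, their pairwise intersections have probability $\rho^2+o(1)$.

The next $L$ positions all fall in a given event of probability $p$ with probability $p^L+o(1)$. So the expected number of ordered pairs in $G\cap F_u$, counted only on $\mathcal E$, is

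$$\rho^{2L}E[N'(N'-1)]+o(1)\ge(\rho^LEN')^2-\rho^{2L}EN'-o(1)\ge\alpha^2(g^2-5\eta)-o(1).$$

Here we used (12), the inequality $(g-2\eta)_+^2\ge g^2-4\eta$, and $\rho^L<\eta\alpha$.

The joint distributions of a bounded number of events form a compact set, and every limit of the families just described is pairwise independent with probabilities $\rho$. Hence the expected number of ordered triples in $F_u$, counted only on $\mathcal E$, is at most

$$\tau_L(2H\alpha)+o(1)\le\eta\alpha^2+o(1).$$

When $N_u\ge3$, there are at least as many ordered triples in $F_u$ as ordered pairs. Subtracting the two estimates, and discarding thin pairs by (9), we obtain

$$P(F_u\text{ is a non-thin pair from }G)\ge\tfrac12\alpha^2(g^2-6\eta)-o(1).$$

If $F_u=\{A,B\}$ and $Z_{t-h}\subseteq A\cap B$, then $F_{t-h}=\{A,B\}$. For a non-thin pair, (8) and $r^{t-u}=(1+o(1))\lambda/\alpha$ therefore give

$$\pi(A,B)\ge(1-o(1))(\lambda/\alpha)^2\,P(F_u=\{A,B\}).$$

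So the sum of $\pi(A,B)$ over the pairs in $G$ is at least $\frac12\lambda^2(g^2-6\eta-o(1))$. Since $\eta$ is arbitrary, the lemma follows. □

### Proof of Lemma 4.3

Let $0\le h<b$ and give $Z_{t-h}$ to the recall rule as input. Let $A$ have type $i(A)\ge h$. Conditioned on $A\in F_{t-h}$, this input is $A$ with $d-i(A)+h$ uniformly chosen omissions. By (3), for a sublist $G$ of patterns of type at least $h$, the expected number of members of $G\cap F_{t-h}$ that are not returned is

$$\frac{1+o(1)}{S_k}\sum_{A\in G}\rho^{\,i(A)-h}\,P_{d-i(A)+h}(A). \tag{13}$$

At most one pattern is returned. Taking $h=0$ and $G=F$ gives

$$\tfrac12E[N_t;N_t\ge2]\le E(N_t-1)_+\le(1+o(1))\,\ell\sum_{i=0}^{b-1}\rho^i\bar P_{d-i}. \tag{14}$$

*Case (c).* Here $\lambda=\ell$. If $\bar P_d\le\kappa\ell$ along a subsequence, with $\kappa<\rho/8$, then (14) contradicts the first assertion of Lemma 4.2.

*Preparation for (a) and (b).* It suffices to treat subsequences on which the average of $\mathcal P$ is $O(\ell)$. On these, the right side of (14) is $O(\ell^2)=O(\lambda^2)$. In case (a) this uses $\bar P_{d-i}\le\bar P_d$. Thus Lemma 4.2 applies.

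Let $\ell_i$ be the number of patterns of type $i$ divided by $S_k$. Let $G^h$ be the sublist of patterns of type at least $h$. Put

$$\Lambda_h=\sum_{i=h}^{b-1}\rho^{i-h}\ell_i,\qquad Q_h=\rho^{-2h}\sum_{\{A,B\}\subseteq G^h}\pi(A,B),$$

with $\Lambda_b=Q_b=0$. By (3), $E|G^h\cap F_t|=(1+o(1))\rho^h\Lambda_h$. Also $\ell_h=\Lambda_h-\rho\Lambda_{h+1}$. Lemma 4.2 and summation over $h$ give, respectively,

$$Q_h\ge\tfrac12\Lambda_h^2-o(\ell^2),\qquad\ell=\Lambda_0+(1-\rho)\sum_{h=1}^{b-1}\Lambda_h. \tag{15}$$

*Case (b).* If $F_{t-h}$ is a pair from $G^h$, then one of its members is not returned. So (13) with $G=G^h$ is at least $Q_h$. Summing over $h$, and using (15) and the Cauchy–Schwarz inequality,

$$(1+o(1))\,\ell\sum_{i=0}^{b-1}\rho^i\bar P_{d-i}\ge\frac12\sum_{h=0}^{b-1}\Lambda_h^2-o(\ell^2)\ge\frac{\ell^2}{2+2(b-1)(1-\rho)^2}-o(\ell^2).$$

Multiplying by $(1-\rho)/\ell$ proves the claim.

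*Case (a).* Suppose that $F_{t-h}$ is a pair whose heavier member has type $h$, equal weights being allowed. Then the MNN fails to return a member of type $h$. So (13), applied to the patterns of type exactly $h$, is at least $Q_h-\rho^2Q_{h+1}$. Summing over $h$, and again using (15) and the Cauchy–Schwarz inequality,

$$\begin{aligned}(1+o(1))\,\ell\,\bar P_d&\ge Q_0+(1-\rho^2)\sum_{h=1}^{b-1}Q_h\\&\ge\frac12\Big(\Lambda_0^2+(1-\rho^2)\sum_{h=1}^{b-1}\Lambda_h^2\Big)-o(\ell^2)\\&\ge\frac{\ell^2}{2+2(b-1)\frac{1-\rho}{1+\rho}}-o(\ell^2).\end{aligned}$$

Dividing by $\ell$ proves the claim. □

### Proof of Theorem 3.2

Fix $b$ and one of the cases (a), (b), (c). We show that every list allowed by Definition 2.3 has size

$$M\le(1+o(1))\,\frac{c_b}{b}\,\epsilon S. \tag{16}$$

We may assume that $M\ge(c_b/b)\epsilon S$. The expected average of $\mathcal P$ is at most $\epsilon$, so we can fix a realization of the list with $\sum_A\mathcal P(A)\le\epsilon M$. Below, $\mathcal P$ always refers to the network that stores this whole list.

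Lemma 4.3 remains valid for its narrow sublists. For the MNN this holds because extra patterns cannot reduce errors. For a general rule, an output outside the sublist can be treated as no output.

Cover $W$ by disjoint consecutive intervals of $b$ integers, called *blocks*. Index each block by its largest element $k$. By (2) and $S_{k+1}/S_k\to1$,

$$\sum_{\rm blocks}S_k=(1+o(1))\,S/b. \tag{17}$$

Fix a large constant $H$ and discard patterns in three stages.

1. Discard the patterns whose weight is outside $W$. For each $k\ge d$, counting the inputs of weight $k-d$ gives $\sum_{v(A)=k}(1-P_d(A))\le S_k$. The patterns of weight below $d$ all produce the zero input, so their corresponding sum is at most 1. Also $P_d\le\mathcal P/(1-\rho)$. By (2), at most $\epsilon M/(1-\rho)+1+2e^{-n^{3/5}}S=o(M)$ patterns are discarded.

2. Discard the patterns with $\mathcal P(A)>H\epsilon$. There are at most $M/H$ of them.

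3. Discard the blocks whose remaining load is below $\epsilon/H$. They contain at most $\epsilon S/H=O(M/H)$ patterns.

Let $M_k$ patterns remain in block $k$, and let $M'=\sum_kM_k$. Then $M'\ge(1-O(1/H)-o(1))M$.

For large $n$, no block has load above $2c_bH\epsilon$. Otherwise take a sublist of $\lfloor2c_bH\epsilon S_k\rfloor$ of its patterns. Since $\epsilon S_k\to\infty$, this sublist has load $(2+o(1))c_bH\epsilon$. By Lemma 4.3 its average of $\mathcal P$ is at least $(2-o(1))H\epsilon$, contrary to stage 2.

Thus every remaining block has load between $\epsilon/H$ and $2c_bH\epsilon$. Any choice of one such block for each $n$ is a narrow sequence, so Lemma 4.3 holds uniformly over these blocks. By the Cauchy–Schwarz inequality and (17),

$$\epsilon M\ge\frac{1-o(1)}{c_b}\sum_k\frac{M_k^2}{S_k}\ge(1-o(1))\,\frac{b}{c_b}\,\frac{(M')^2}{S}.$$

Letting $n\to\infty$ and then $H\to\infty$ proves (16).

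In case (c), $c_1=8/\rho=4(1+\delta)/\delta$. In cases (a) and (b), let $b\to\infty$. Then $c_b/b$ tends to

$$2\,\frac{1-\rho}{1+\rho}=2\,\frac{1-\delta}{1+3\delta}\qquad\text{and}\qquad2(1-\rho)=2\,\frac{1-\delta}{1+\delta},$$

respectively. These are the three bounds of the theorem. □
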